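\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bX}{\boldsymbol X}
\newcommand{\bV}{\boldsymbol V}
\newcommand{\ff}{\mathbf f}
\newcommand{\bg}{\mathbf g}
\newcommand{\mH}{\mathcal H_K}
\newcommand{\cV}{\mathcal V}
\newcommand{\cR}{\mathcal R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\Var}{\mathrm{Var}}

\title{Learning particle swarming models from large swarms:\\ the best possible rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interacting particle systems are standard models of swarming, and their radial interaction kernel can be learned from noisy data with Gaussian processes. A snapshot of $N$ agents supplies $N$ equations, yet the usual convergence rates count it as one sample. We determine how many samples it can be worth. Among all conditionally i.i.d.\ initial distributions on $\R^d$ with density at most $D$, the best possible value at resolution $1/k$ is of order
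\[
1+N\min\Big\{1,\ D^{\frac{2d}{d+1}}k^{-\frac{d^2+1}{d+1}},\ D^2k^{-d}\Big\}.
\]
We prove the corresponding lower bounds on the posterior variance and on the minimax risk, using the Stein--Tomas restriction theorem. We construct swarms that attain them up to constants once the number $M$ of snapshots exceeds a multiple of $k\log k$. For fixed $D$ and kernels of smoothness $s$, the best squared error is of order $\min\{M^{-2s/(2s+1)},(MN)^{-2s/(2s+d+1)}\}$ for all $M$ and $N$. Thus any gain from $N$ brings the spatial dimension into the rate, although the unknown is a function of one variable. This last lower bound extends to the posterior variance computed from any number of observation times.
\end{abstract}

\section{Introduction}

Flocks, schools and teams of robots are often modeled by agents whose response to one another depends on distance alone. In the first-order model, the positions $\bX=(x_1,\dots,x_N)\in\R^{dN}$ obey
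\begin{equation}\label{ode}
\dot x_i=[\ff_\phi(\bX)]_i:=\frac1N\sum_{j\ne i}\bg_\phi(x_j-x_i),\qquad \bg_\phi(z):=\phi(|z|)z,
\end{equation}
where $\phi$ is the interaction kernel. In second-order models the same expression appears as a force, next to friction.

\citet{FKRT} place a Gaussian process (GP) prior on $\phi$ and learn it from $M$ independent trajectories, each observed at $L$ times with noisy velocities. Their rate for the posterior mean involves $M$ only. They suggest that the rate for the posterior variance may also involve $N$ and $L$, depending on the conditioning of the inverse problem. They leave open how $M$, $N$ and $L$ combine into an effective sample size.

The answer must depend on the initial distribution, because for large $N$ the force is close to a convolution of $\bg_\phi$ with the density of the agents. To see how far the theory can be improved, we ask what the \emph{best} initial distribution achieves. The question needs a constraint, since agents piled at one point exert the pair force with no smoothing at all. We impose the simplest one, an upper bound $D$ on the density, and track the dependence on $D$.

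\subsection{Overview of the results}

Put
\begin{equation}\label{ID}
I_D(k)=\min\Big\{1,\ D^{\frac{2d}{d+1}}k^{-\frac{d^2+1}{d+1}},\ D^2k^{-d}\Big\}.
\end{equation}
We show that, for resolving $\phi$ at scale $1/k$, a snapshot is worth at most a constant times $1+NI_D(k)$ samples of scalar regression. Each branch of \eqref{ID} is attained. In the optimal swarms, half of the agents occupy thin spherical caps, and the others lie in a tube at the common focus of the caps. Table~\ref{tab} lists the three regimes.

\begin{table}[h]
\centering\small
\caption{The three regimes for $d\ge2$. For $d=1$, $I_D(k)=\min\{1,D/k\}$.}\label{tab}
\medskip
\begin{tabular}{llll}
\toprule
Density bound & $I_D(k)$ & Obstruction & Optimal swarm\\
\midrule
$D\le k^{\frac{d-1}2}$ & $D^2k^{-d}$ & Plancherel & long tube, many small caps\\
$k^{\frac{d-1}2}\le D\le k^{\frac{d^2+1}{2d}}$ & $D^{\frac{2d}{d+1}}k^{-\frac{d^2+1}{d+1}}$ & Stein--Tomas & short tube, one stack of caps\\
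$D\ge k^{\frac{d^2+1}{2d}}$ & $1$ & total mass & short tube, one cap\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related literature and the novelty of this work}

\paragraph{Rates for a fixed number of agents}
Nonparametric learning of $\phi$ under a coercivity condition was developed by \citet{BFHM} and \citet{LZTM}. \citet{WSL} proved that, for fixed $N$, the minimax squared error from noisy snapshots is of order $M^{-2s/(2s+1)}$. They split the normal operator into a multiple of the identity, of order $1/N$, and a mean-field part, and they ask for the rate as $N$ grows. Together with \citet{FKRT}, this is the closest earlier work. \citet{FKT} extend the GP method, with an upper bound on the posterior variance, to several species.

\paragraph{Rates for the mean-field problem}
\citet{ZWL} obtain minimax rates for kernels in operators when the decay of the spectrum is given. For McKean--Vlasov models, \citet{BPZ} prove a logarithmic lower bound in a stationary setting. \citet{NPR} and \citet{AOS} obtain polynomial rates from initial densities with slowly decaying Fourier coefficients, so the idea that a rough initial density helps is already present there. These works analyze a given operator or density. We bound all admissible densities at once, and exploit the radial structure in every dimension.

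\paragraph{Borrowed tools}
Lemma~\ref{means} follows the argument of \citet{Liu} for pinned distance sets, with the Stein--Tomas theorem in place of his estimate for fractal measures. Our caps and tubes adapt Knapp's example, its use for circular means by \citet{Schlag}, and the train tracks of \citet{KT} and \citet{GIOW}. Deconvolution by complementary sequences is due to \citet{Golay}. The reweighting in Section~\ref{ex2} is that of \citet{CM}, and Lemma~\ref{time} uses a coupling of the kind familiar from propagation of chaos \citep{Sznitman}.

To our knowledge, the following contributions are new.
\begin{itemize}
\item A lower bound for learning $\phi$ that holds for every conditionally i.i.d.\ initial distribution, jointly in $M$, $N$ and $D$.
\item Initial distributions that attain it with no logarithmic loss in the error.
\item For fixed $D$, a lower bound on the posterior variance along the nonlinear dynamics, for every $L$.
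\end{itemize}

\subsection{Organization of the paper}
Section~\ref{results} states the theorems. Section~\ref{lower} proves the lower bounds, and Section~\ref{upper} constructs the examples. The appendix records the classical results that we use.

\subsection{Notation and preliminaries}

\paragraph{Notation}
We fix $d\ge1$, a smoothness $s>0$ and a noise level $\sigma>0$. Throughout, $N\ge3$ and $D\ge1$. Kernels are functions on $[0,R]$, extended by zero. Errors are measured on an interval $J$ away from the origin, where the pair force degenerates. To keep the constructions explicit we take $R=5$ and $J=[2,3]$. The symbol $|\cdot|$ denotes the Euclidean norm, without normalization, or the measure of a set. We write $\hat f(\xi)=\int e^{-2\pi ix\cdot\xi}f(x)\,dx$, and $d\eta$ for the uniform probability measure on $\mathbb S^{d-1}$. Unless stated otherwise, constants, including those in $\lesssim$ and $\asymp$, depend only on $d,s,\sigma$ and the prior.

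\paragraph{Preliminaries on the prior}
The prior is the restriction to $[0,R]$ of a fixed centered Mat\'ern process of smoothness $s$. Its spectral density is comparable to $(1+\xi^2)^{-s-1/2}$. We denote its covariance by $K$ and put $K_r=K(r,\cdot)$. Its reproducing kernel Hilbert space $\mH$ is norm-equivalent to the Sobolev space $W_2^{s+1/2}([0,R])$.

\section{Posterior variance and minimax risk for large swarms}\label{results}

\paragraph{Observation data regime}
We draw $M$ independent initial conditions from a law $\mu_0$ on $\R^{dN}$. At times $0=t_1<\dots<t_L\le T$ we observe the positions $\bX^{(m,l)}$ and the velocities
\[
\bV^{(m,l)}=\ff_\phi(\bX^{(m,l)})+\sigma\boldsymbol\epsilon^{(m,l)},
\]
where the $\boldsymbol\epsilon^{(m,l)}$ are independent standard Gaussian vectors. For $L=1$ this also covers second-order systems with known friction, which can be subtracted.

\begin{definition}
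The class $\cP_D$ consists of the laws $\mu_0=\int p_\omega^{\otimes N}\,\pi(d\omega)$, where $\pi$ is a probability measure and each $p_\omega$ is a probability density on $\R^d$ bounded by $D$.
\end{definition}

Define $A:\mH\to\R^{dNML}$ by $A\varphi=(\ff_\varphi(\bX^{(m,l)}))_{m,l}$. The marginal posterior variance of \citet{FKRT} is
\begin{equation}\label{var}
\Var(r)=K(r,r)-\langle AK_r,(AA^*+\sigma^2)^{-1}AK_r\rangle
=\langle K_r,(1+\sigma^{-2}A^*A)^{-1}K_r\rangle_{\mH}.
\end{equation}
It depends on the data only through the positions. We study its average and, for $L=1$, the minimax risk over a H\"older ball:
\[
\cV(\mu_0)=\E\int_J\Var(r)\,dr,\qquad
\cR(\mu_0)=\inf_{\hat\phi}\sup_{\|\phi\|_{C^s([0,R])}\le1}\E\|\hat\phi-\phi\|_{L^2(J)}^2 .
\]
The estimator may depend on $\mu_0$. For $L=1$, $\cV(\mu_0)$ is the Bayes risk of the posterior mean. Let $k_*\ge1$ be the unique solution of
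\begin{equation}\label{kstar}
k_*^{2s+1}=M\big(1+NI_D(k_*)\big).
\end{equation}

\begin{theorem}[Best possible rate]\label{main}
Let $L=1$.
\begin{enumerate}
\item[(i)] For all $M,N,D$ and every $\mu_0\in\cP_D$, we have $\cV(\mu_0)\gtrsim k_*^{-2s}$ and $\cR(\mu_0)\gtrsim k_*^{-2s}$.
\item[(ii)] There is a constant $C_0$ such that, if $M\ge C_0k_*\log(2k_*)$, then some $\mu_0\in\cP_D$ satisfies $\cV(\mu_0)\lesssim k_*^{-2s}$ and $\cR(\mu_0)\lesssim k_*^{-2s}$. Under this law all agents lie in a ball whose radius depends only on $d$.
\end{enumerate}
\end{theorem}

Since $k_*^{2s+1}\le2MN$, the condition in (ii) holds for every $D$ if $N\le M^a$ with a fixed $a<2s$ and $M$ is large. For fixed $D$ no condition is needed, and we can treat several observation times. Put
\[
\varepsilon(M,N)=\min\Big\{M^{-\frac{2s}{2s+1}},\ (MN)^{-\frac{2s}{2s+d+1}}\Big\}.
\]

\begin{theorem}[Fixed density bound]\label{fixed}
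When $L>1$, suppose that the positions solve \eqref{ode} for a kernel $\phi_0$ whose pair force $\bg_{\phi_0}$ is $\Lambda$-Lipschitz on $\R^d$.
\begin{enumerate}
\item[(i)] For all $M,N,L$ and every $\mu_0\in\cP_D$, we have $\cV(\mu_0)\ge c\,\varepsilon(ML,N)$. If $L=1$, then also $\cR(\mu_0)\ge c\,\varepsilon(M,N)$. Here $c>0$ may depend on $D,\Lambda,T$.
\item[(ii)] For all $M,N$ there is a density $p\le1$ such that $\cV(p^{\otimes N})\lesssim\varepsilon(M,N)$ for every $L$, and $\cR(p^{\otimes N})\lesssim\varepsilon(M,N)$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Discussions}
\begin{itemize}
\item At fixed density, no initial distribution improves on the rate $M^{-2s/(2s+1)}$ until $N$ exceeds $M^{d/(2s+1)}$. Beyond that point the best exponent is that of regression in $d+1$ variables.
\item In the range of Theorem~\ref{main}(ii), as $N\to\infty$, every agent can count as one sample exactly when $D\gtrsim k^{(d^2+1)/(2d)}$ with $k=(MN)^{1/(2s+1)}$. In the plane this threshold is $k^{5/4}$, whereas a clump of diameter $1/k$ needs density $k^2$.
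\item The variance bound of \citet[Section~3.5]{FKRT} has the prefactor $\sigma^2/(MNL\lambda)$, where $\lambda$ is their regularization parameter. It concerns a prior rescaled by that same factor, so our theorems do not contradict it. The bound on $\cR$ shows that rescaling cannot improve the actual worst-case error beyond $k_*^{-2s}$.
\item Our lower bounds on $\cV$ use only the marginal law of each initial condition. They therefore persist under active learning, where each initial density is chosen after seeing the earlier data.
\item For $L>1$ we bound the quantity \eqref{var}, which treats the positions as a given design. We make no minimax claim in that case.
\end{itemize}

\section{Error analysis: lower bounds}\label{lower}

\subsection{Preliminaries}

We need perturbations that are localized in distance and nearly blind to the low frequencies of the density. Fix $H\in C_c^\infty(-1,1)$ with $H^{(2d+1)}(0)=1$. For $r\in J$ and $k\ge2$, define $\psi_r$ by
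\[
\bg_{\psi_r}=\nabla\Delta^dU_r,\qquad U_r(z)=k^{-2d-1}H\big(k(|z|-r)\big).
\]
The radial form of the Laplacian gives $t\psi_r(t)=H^{(2d+1)}(k(t-r))+O(1/k)$. Moreover, $\psi_r$ is supported in $|t-r|<1/k$, and $\|\psi_r^{(j)}\|_\infty\le C_jk^j$ for every $j$. Hence there are $k_0\ge2$ and $c>0$ such that, for $k\ge k_0$,
\begin{equation}\label{bump}
\psi_r(t)\ge\tfrac18\ \text{ if }|t-r|\le c/k,\qquad \|\psi_r\|_{\mH}^2\lesssim k^{2s}.
\end{equation}
The second bound follows by interpolation from $\|\psi_r^{(j)}\|_2^2\le C_j'k^{2j-1}$.

The information about these perturbations in one snapshot is $\cF_k(\bX)=\int_J|\ff_{\psi_r}(\bX)|^2dr$. Put
\[
Q(x,y,y')=\int_J\bg_{\psi_r}(y-x)\cdot\bg_{\psi_r}(y'-x)\,dr .
\]
The integrand vanishes outside an interval of length $2/k$. Thus $|Q|\lesssim1/k$ and $|\nabla Q|\lesssim1$. Also $Q=0$ unless $|y-x|\le4$ and $\big||y-x|-|y'-x|\big|\le2/k$. For exchangeable $\bX$, expanding the square gives
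\begin{equation}\label{split}
\E\cF_k(\bX)=\frac{N-1}N\,\E Q(x_1,x_2,x_2)+\frac{(N-1)(N-2)}N\,\E Q(x_1,x_2,x_3).
\end{equation}

\subsection{Information in one snapshot: a restriction estimate}

\begin{proposition}\label{info}
If $x_1,x_2,x_3$ are i.i.d.\ with a density $p\le D$, then for $k\ge2$,
\[
\E Q(x_1,x_2,x_3)=\int_J\int|p*\bg_{\psi_r}|^2\,p\,dx\,dr\lesssim k^{-1}I_D(k).
\]
\end{proposition}

The proof uses the following bound on the spherical means $S_tf(x)=\int f(x+t\eta)\,d\eta$.

\begin{lemma}\label{means}
Let $d\ge2$, let $f\in L^2(\R^d)$, and let $p\le D$ be a probability density. If $(\alpha,\beta)$ is either $(1,d-1)$ or $\big(\frac{d-1}{d+1},\frac{d(d-1)}{d+1}\big)$, then
\[
\int\int_1^4|S_tf(x)|^2\,dt\,p(x)\,dx\lesssim D^\alpha\int|\hat f(\xi)|^2|\xi|^{-\beta}\,d\xi .
\]
\end{lemma}

\begin{proof}
For $t\ge1$, the Fourier multiplier of $S_t$ is $O(|\xi|^{-(d-1)/2})$ by Theorem~\ref{ST}. The first case follows from $p\le D$ and Plancherel's theorem.

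For the second case, note that $z\mapsto S_{|z|}f(x)$ is the average of $f(x+\cdot)$ over rotations. This averaging commutes with the Fourier transform, so Plancherel's theorem gives the identity of \citet{Liu}:
\[
\int_0^\infty|S_tf(x)|^2t^{d-1}dt=\int_0^\infty|F_\varrho(x)|^2\varrho^{d-1}d\varrho,\qquad
F_\varrho(x)=\int e^{2\pi i\varrho x\cdot\eta}\hat f(\varrho\eta)\,d\eta .
\]
By H\"older's inequality, Theorem~\ref{ST} and scaling,
\[
\int|F_\varrho|^2p\,dx\le\|p\|_{\frac{d+1}2}\|F_\varrho\|_{\frac{2(d+1)}{d-1}}^2
\lesssim D^{\frac{d-1}{d+1}}\varrho^{-\frac{d(d-1)}{d+1}}\int|\hat f(\varrho\eta)|^2d\eta .
\]
Integrate against $\varrho^{d-1}d\varrho$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{info}]
The equality follows by conditioning on $x_1$, since $\bg_{\psi_r}$ is odd. Let $m_r(x)$ be the mass that $p$ gives to the shell $\{y:||y-x|-r|<1/k\}$. Then $|p*\bg_{\psi_r}(x)|\lesssim m_r(x)\le1$ and $\int_Jm_r(x)\,dr\le2/k$, which gives the bound $C/k$. If $d=1$, then also $m_r(x)\le4D/k$, and the proof is complete.

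Let $d\ge2$. Write $p=p_<+p_>$, where $\hat p_<$ and $\hat p_>$ are the restrictions of $\hat p$ to $|\xi|\le k$ and $|\xi|>k$. Moving derivatives across the convolution gives
\[
p*\bg_{\psi_r}=\big(k^{-2d-1}\nabla\Delta^dp_<\big)*\big(k^{2d+1}U_r\big)+\big(k\nabla\Delta^{-1}p_>\big)*\big(k^{-1}\Delta^{d+1}U_r\big).
\]
Each term has the form $f*W_r$. Here $f\in L^2$ does not depend on $r$, while $W_r$ is radial, bounded by a constant, and supported in $||z|-r|<1/k$. Hence $|f*W_r(x)|\lesssim\int_{|t-r|<1/k}|S_tf(x)|\,dt$, and Cauchy--Schwarz yields
\[
\int_J|f*W_r(x)|^2dr\lesssim k^{-2}\int_1^4|S_tf(x)|^2dt .
\]
In both terms $|\hat f(\xi)|\lesssim\min\{1,|\xi|/k\}^{2d+1}|\hat p(\xi)|$. For either value of $\beta$ it follows that
\[
\int|\hat f|^2|\xi|^{-\beta}d\xi\lesssim k^{-\beta}\|p\|_2^2\le k^{-\beta}D .
\]
Lemma~\ref{means}, applied to each component of $f$, now gives $\E Q\lesssim k^{-1}D^{1+\alpha}k^{-1-\beta}$. The two choices of $(\alpha,\beta)$ give the two remaining terms of \eqref{ID}.
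\end{proof}

At positive times the agents are dependent. The next lemma shows that this costs no more than the first term of \eqref{split}, at every resolution.

\begin{lemma}\label{time}
Under the assumptions of Theorem~\ref{fixed}, let $\mu_0\in\cP_D$. For $t\le T$ and $k\ge2$,
\[
\E\cF_k(\bX(t))\le Ck^{-1}(1+Nk^{-d}),\qquad C=C(d,D,\Lambda,T).
\]
\end{lemma}

\begin{proof}
We remove the influence of the first three agents. Let
\[
\dot{\tilde x}_i=\frac1N\sum_{j\ge4}\bg_{\phi_0}(\tilde x_j-\tilde x_i),\qquad \tilde x_i(0)=x_i(0),\qquad 1\le i\le N .
\]
Since $|\bg_{\phi_0}|\le R\Lambda$, Gr\"onwall's inequality gives $\max_i|x_i(t)-\tilde x_i(t)|\le C/N$.

Condition on $\omega$ and on $x_4(0),\dots,x_N(0)$. Then $\tilde x_1,\tilde x_2,\tilde x_3$ are transported by one fixed time-dependent $\Lambda$-Lipschitz field. At time $t$ they are therefore i.i.d., with a density at most $De^{d\Lambda T}$. By Proposition~\ref{info}, $\E Q(\tilde x_1,\tilde x_2,\tilde x_3)\le Ck^{-1-d}$.

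The bounds on $Q$ and $\nabla Q$ give
\[
|Q(x_1,x_2,x_3)-Q(\tilde x_1,\tilde x_2,\tilde x_3)|\le C\min\{1/k,1/N\}.
\]
This difference vanishes unless $|\tilde x_2-\tilde x_1|\le C$ and $\big||\tilde x_3-\tilde x_1|-|\tilde x_2-\tilde x_1|\big|\le C(1/k+1/N)$. By the density bound on $\tilde x_3$, that event has probability at most $C(1/k+1/N)$. The expected difference is thus at most $C/(kN)$. Now use \eqref{split}.
\end{proof}

\subsection{Finite sample lower bounds}

\begin{lemma}\label{reduce}
Suppose that $k\ge k_0$ and $\sum_{m,l}\E\cF_k(\bX^{(m,l)})\le C'k^{2s}$. Then $\cV(\mu_0)\ge ck^{-2s}$. If $L=1$, then also $\cR(\mu_0)\ge ck^{-2s}$. The constant $c>0$ may depend on $C'$.
\end{lemma}

\begin{proof}
By \eqref{var}, \eqref{bump} and Cauchy--Schwarz,
\[
\tfrac1{64}\le\langle K_r,\psi_r\rangle_{\mH}^2\le\Var(r)\big(\|\psi_r\|_{\mH}^2+\sigma^{-2}|A\psi_r|^2\big).
\]
The average of the last factor over $r\in J$ and the positions is at most $(C+\sigma^{-2}C')k^{2s}$. Jensen's inequality for $x\mapsto1/x$ gives the bound on $\cV$.

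Let $L=1$. The set of $r\in J$ with $\E|A\psi_r|^2\le2C'k^{2s}$ has measure at least $1/2$. It therefore contains $2/k$-separated points $r_1,\dots,r_n$ with $n\ge k/8$. Consider the kernels $ak^{-s}\sum_j\zeta_j\psi_{r_j}$ for $\zeta\in\{0,1\}^n$. The summands have disjoint supports, so these kernels lie in the unit ball of $C^s$ if $a>0$ is a small constant. Changing one coordinate $\zeta_j$ changes the law of the data by the Kullback--Leibler divergence
\[
\frac{a^2k^{-2s}}{2\sigma^2}\,\E|A\psi_{r_j}|^2\le\frac{a^2C'}{\sigma^2},
\]
which is at most $1/2$ for small $a$. Given an estimator, choose $\hat\zeta_j\in\{0,1\}$ to fit it best in $L^2$ on $J\cap(r_j-1/k,r_j+1/k)$. By \eqref{bump}, each wrong coordinate contributes at least $ca^2k^{-2s-1}$ to the squared error. Lemma~\ref{assouad} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{main}(i) and~\ref{fixed}(i)]
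Condition on $\omega$ and combine \eqref{split} with Proposition~\ref{info}. This gives $\E\cF_k(\bX(0))\lesssim k^{-1}(1+NI_D(k))$. The right side decreases in $k$. By \eqref{kstar}, Lemma~\ref{reduce} applies with $k=\max\{k_0,k_*\}$, which proves Theorem~\ref{main}(i). For Theorem~\ref{fixed}(i), use Lemma~\ref{time} instead and take $k=\max\{k_0,\varepsilon(ML,N)^{-1/(2s)}\}$.
\end{proof}

\subsection{A consequence for the coercivity constant}

Let $\rho_T^L$ be the law of $|x_1(t_l)-x_2(t_l)|$ for a uniformly chosen $l$. The coercivity constant $c_{\mH}$ of \citet{FKRT} is the largest number such that
\begin{equation}\label{coer}
\frac1{LN}\sum_l\E|\ff_\varphi(\bX(t_l))|^2\ge c_{\mH}\int\varphi(t)^2t^2\rho_T^L(dt)\qquad\text{for all }\varphi\in\mH .
\end{equation}
They ask how it depends on $N$ when $L>1$.

\begin{corollary}
Under the assumptions of Lemma~\ref{time}, $c_{\mH}\,\rho_T^L(J)\le C/N$ for every $L$.
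\end{corollary}

\begin{proof}
Take $\varphi=\psi_r$ in \eqref{coer} and integrate over $r\in J$. By Lemma~\ref{time} and \eqref{bump}, we obtain $c_{\mH}\,\rho_T^L(J)\le C(1/N+k^{-d})$. Let $k\to\infty$.
\end{proof}

In particular, as long as $\rho_T^L(J)$ stays bounded below, the $N$-independent constant envisaged in \citet[Section~3.6]{FKRT} cannot hold on the whole Mat\'ern space.

\section{Examples attaining the lower bounds}\label{upper}

\paragraph{Setup}
Additional rows of $A$ can only decrease \eqref{var}, so we take $L=1$. We treat $\cV$ and $\cR$ together. Put $q=\lfloor s\rfloor+1$. Let $\phi$ be either a fixed element of the unit ball of $C^s$ or a draw from the prior. In both cases $\E\|\phi\|_\infty^2\lesssim1$, and for each $k\ge1$ there is a smooth $\phi_k$ with
\begin{equation}\label{reg}
\sup_{t\in[0,R]}\E|\phi(t)-\phi_k(t)|^2\lesssim k^{-2s},\qquad
\max_{j\le q}\sup_{t\in[0,R]}\E|\phi_k^{(j)}(t)|^2\lesssim k^{2(q-s)} .
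\end{equation}
In the first case, extend $\phi$ to a $C^s$ function on $\R$ and mollify at scale $1/k$ with vanishing moments of orders $1,\dots,q-1$. In the second, keep the frequencies $|\xi|\le k$ in the spectral representation. The posterior mean minimizes the Bayes risk. Hence an error bound for any estimator, derived from these properties, bounds both $\cV$ and $\cR$.

Our estimators may use the latent variables $\omega$. Their conditional law given the data depends on the positions and not on $\phi$, and averaging over it does not increase the squared error.

\begin{lemma}\label{stat}
Let $x_1,\dots,x_N$ be i.i.d.\ with density $p$, and let $v_1,\dots,v_N$ be the observed velocities. Put $u(x)=\int\bg_\phi(y-x)p(y)\,dy$. For $h\in L^2(p;\R^d)$ and given $\phi$, the statistic
\[
Y(h)=\frac1{N-1}\sum_ih(x_i)\cdot v_i
\]
has mean $\int h\cdot u\,p\,dx$ and variance at most $C(1+\|\phi\|_\infty^2)\|h\|_{L^2(p)}^2/N$.
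\end{lemma}

\begin{proof}
The noise contributes $\sigma^2N(N-1)^{-2}\|h\|_{L^2(p)}^2$ to the variance. The rest of $Y(h)$ is the average of $h(x_i)\cdot\bg_\phi(x_j-x_i)$ over the $N(N-1)$ ordered pairs. Each term has the stated mean, has second moment at most $R^2\|\phi\|_\infty^2\|h\|_{L^2(p)}^2$, and is independent of all but at most $4N$ terms.
\end{proof}

\subsection{Example 1: independent agents with complementary density patterns}

We prove Theorem~\ref{fixed}(ii). Let $k\ge4$ be a power of two with $k^{-2s}\asymp\varepsilon(M,N)$.

\paragraph{The density}
Fix $\kappa\in C_c^\infty(-1,1)$ and $b\in C_c^\infty(B(0,1/2))$, on $\R$ and $\R^d$ respectively. Both have integral one and vanishing moments of orders $1,\dots,q-1$. Put $c_b=1/(2\|b\|_\infty)$. Let $\Omega$ be a fixed union of $2^d+1$ disjoint balls of radius $10+\sqrt d$, with centers $z_*$ and $z_e$ for $e\in\{0,1\}^d$. With the grid $\Gamma$ and the signs $a^e_\gamma$ of Lemma~\ref{golay}, set
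\[
p(x)=p_0\Big(1_\Omega(x)+c_b\sum_e\sum_{\gamma\in\Gamma}a^e_\gamma\,b\big(k(x-z_e-\gamma)\big)\Big),
\]
where $p_0$ normalizes the mass. The bumps have disjoint supports, so $p_0/2\le p\le3p_0/2$ on $\Omega$. Thus $p_0\asymp1$ and $p\le3/|\Omega|\le1$.

For $r\in J$ define the odd vector field
\[
\Theta_r(z)=k\,\kappa\big(k(|z|-r)\big)\frac z{|\mathbb S^{d-1}|\,|z|^{d+1}},\qquad \|\Theta_r\|_1\lesssim1,\quad\|\Theta_r\|_2^2\lesssim k,
\]
and the two local averages
\[
\bar\phi_1(r)=\int\Theta_r\cdot\bg_\phi\,dz=\int\kappa(t)\phi(r+t/k)\,dt,\qquad
\bar\phi_2(r)=\iint\Theta_r(z)\cdot\bg_\phi(z+y/k)\,b(y)\,dy\,dz .
\]
They involve only distances in $[1,4]$. Replace $\phi$ by $\phi_k$, and expand by Taylor's formula in $y$ and in $t$. The moment conditions remove the terms of orders $1,\dots,q-1$. By \eqref{reg},
\begin{equation}\label{bias}
\E|\bar\phi_i(r)-\phi(r)|^2\lesssim k^{-2s},\qquad i=1,2 .
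\end{equation}

\paragraph{Learning from fluctuations}
Let $B=B(z_*,1)$ and consider
\[
Y_r'=\frac1{(N-1)p_0^2|B|}\sum_{i\ne j}1_B(x_i)\,\Theta_r(x_j-x_i)\cdot v_i .
\]
The density is constant on $B(z_*,6)$. So, given $x_i\in B$, both $\Theta_r(x_j-x_i)$ and $\bg_\phi(x_j-x_i)$ have mean zero. In particular, the noise contributes $O(k)$ to the variance of $Y_r'$. The rest of $Y_r'$ is
\[
\frac1{N(N-1)p_0^2|B|}\sum_i\sum_{j,j'\ne i}1_B(x_i)\,\Theta_r(x_j-x_i)\cdot\bg_\phi(x_{j'}-x_i).
\]
Each summand has second moment $O(k\|\phi\|_\infty^2)$. The part with $j=j'$ therefore has second moment $O(k\|\phi\|_\infty^2)$, and its mean is $\bar\phi_1(r)$. A summand with $j\ne j'$ is centered. It is orthogonal to every other summand whose indices do not include both $j$ and $j'$. Only $O(N^4)$ products remain, so this part also has second moment $O(k\|\phi\|_\infty^2)$.

By \eqref{bias}, the average of $Y_r'$ over the $M$ snapshots estimates $\phi(r)$ with mean squared error
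\begin{equation}\label{err1}
O\big(k^{-2s}+k/M\big).
\end{equation}

\paragraph{Learning from the mean field}
Put $h_r(x)=\sum_{e,\gamma}a^e_\gamma\,\Theta_r(z_e+\gamma-x)$. The part with index $e$ is supported in $B(z_e,4+\sqrt d)$. There the constant part of $p$ exerts no force, and only the bumps with the same index $e$ are within range. Hence, on this ball,
\[
u(x)=p_0c_b\,k^{-d}\sum_{\gamma'\in\Gamma}a^e_{\gamma'}\int\bg_\phi(z_e+\gamma'+y/k-x)\,b(y)\,dy .
\]
In $\int h_r\cdot u\,dx$ and in $\|h_r\|_2^2$, the coefficient of $a^e_\gamma a^e_{\gamma'}$ depends only on $\gamma'-\gamma$. Lemma~\ref{golay} gives
\[
\int h_r\cdot u\,dx=2^dp_0c_b\,\bar\phi_2(r),\qquad \|h_r\|_2^2=(2k)^d\|\Theta_r\|_2^2\lesssim k^{d+1}.
\]
By Lemma~\ref{stat} and \eqref{bias}, the average of $Y(h_r/p)/(2^dp_0c_b)$ over the snapshots estimates $\phi(r)$ with mean squared error
\begin{equation}\label{err2}
O\big(k^{-2s}+k^{d+1}/(MN)\big).
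\end{equation}
By the choice of $k$, one of \eqref{err1} and \eqref{err2} is $O(\varepsilon(M,N))$. This proves Theorem~\ref{fixed}(ii). \qed

\subsection{Example 2: spherical caps focused on a tube}\label{ex2}

We prove Theorem~\ref{main}(ii). Seen from the tube, all points of a cap will be at nearly the same distance. Each of the $n$ caps then acts as a single heavy agent, and the coercivity constant at resolution $1/k$ is of order $1/n$ instead of $1/N$. The task is to make $n$ as small as the density bound permits.

\paragraph{Choice of the parameters}
Let $k\ge1$ be an integer and put $\delta=\epsilon_0/k$. The constant $\epsilon_0\le1/2$ is fixed in Lemma~\ref{local}. Let $1\le D'\le\delta^{-(d^2+1)/(2d)}$. The tube has length $\ell$ and width $w$. Each cap has aperture $\theta$, and all caps lie in a cone of aperture $\vartheta$. We choose
\[
\begin{array}{lll}
\ell=1,\quad w=\vartheta=(D')^{-1/(d-1)}, & \theta=\delta/w, & \text{if }D'<\delta^{-(d-1)/2},\\[3pt]
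\ell=\delta/\theta^2,\quad w=\delta/\theta, & \theta=\vartheta=(D'\delta^d)^{1/(d+1)}, & \text{otherwise.}
\end{array}
\]
For $d=1$ only the second case occurs. In both cases, substitution gives
\begin{equation}\label{param}
\begin{gathered}
\theta\le\vartheta\le1,\qquad \delta\le\ell^d\le1,\qquad w=\ell\vartheta,\qquad \theta w=\delta,\\
\ell w^{d-1}=1/D',\qquad D'\delta\theta^{d-1}=I_{D'}(1/\delta).
\end{gathered}
\end{equation}
Put $n_1=\lceil\ell^d/\delta\rceil$, $n_2=\lfloor\vartheta/\theta\rfloor^{d-1}$ and $n=n_1n_2$. By \eqref{param}, with constants depending only on $d$,
\begin{equation}\label{n}
1/n\asymp D'\delta\theta^{d-1}=I_{D'}(1/\delta).
\end{equation}

\paragraph{The tube and the caps}
Let $c_0=1/(20d)$, and let $\nu$ be the uniform density on the tube $P=c_0([0,\ell]\times[0,w]^{d-1})$. Choose a family $\mathcal E$ of $n_2$ disjoint open cubes of side $c_0\theta$ in $[0,c_0\vartheta]^{d-1}$. For $t\in[1,4]$ and $E\in\mathcal E$, define the cap
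\[
\Sigma(t,E)=\{t'\mathbf n(v):\ t\le t'\le t+\delta,\ v\in E\},\qquad \mathbf n(v)=\big(\sqrt{1-|v|^2},v\big).
\]
For $d=1$ this is the interval $[t,t+\delta]$. Its volume is at least $\delta(c_0\theta)^{d-1}$. If $x\in P$ and $y$ lies in a cap, then $|y-x|<R$, and the first coordinate of $y-x$ is at least $1/2$.

For $x\in P$ we have $|\nabla_v(x\cdot\mathbf n(v))|\lesssim\ell\vartheta+w=2w$. Since $|t'\mathbf n-x|^2=t'^2-2t'x\cdot\mathbf n+|x|^2$ and $\theta w=\delta$, there is $C_1=C_1(d)$ such that
\begin{equation}\label{focus}
\big||y-x|-|y'-x|\big|\le C_1\delta\qquad\text{for all }x\in P\text{ and }y,y'\in\Sigma(t,E).
\end{equation}

\paragraph{The random density}
Let $\pi_0$ be the law of $\omega=(\tau,\zeta_1,\dots,\zeta_n)$, where $\tau$ is uniform on $[0,1]$, the $\zeta_a$ are uniform signs, and all are independent. Let $\nu_1,\dots,\nu_n$ be the uniform densities on the caps
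\[
\Sigma\big(1+3(i+\tau)/n_1,\,E\big),\qquad 0\le i<n_1,\quad E\in\mathcal E .
\]
These caps are disjoint because $n_1\le2/\delta$. We use two copies of the tube, at $z_\pm=(\pm10,0,\dots,0)$, and assign each cap to one of them:
\[
p_\omega=\frac14\nu(\cdot-z_+)+\frac14\nu(\cdot-z_-)+\frac1{2n}\sum_{a=1}^n\nu_a(\cdot-z_{\zeta_a}).
\]
By \eqref{param} and \eqref{n}, $p_\omega\le C_2D'$ with $C_2=C_2(d)$.

The two groups are more than $R$ apart. When we subtract their mean fields, the action of each tube on itself cancels. Thus, for $x\in P$,
\[
u(z_++x)-u(z_-+x)=\frac1{2n}\sum_a\zeta_a\int\bg_\phi(y-x)\nu_a(y)\,dy=:Z_\omega\phi(x).
\]
For $h\in L^2(\nu;\R^d)$, extended by zero outside $P$, put $\tilde Y(h)=4Y\big(h(\cdot-z_+)-h(\cdot-z_-)\big)$. By Lemma~\ref{stat}, given $\omega$ and $\phi$,
\begin{equation}\label{Yt}
\tilde Y(h)\text{ has mean }\langle h,Z_\omega\phi\rangle_{L^2(\nu)}\text{ and variance at most }C(1+\|\phi\|_\infty^2)\|h\|_{L^2(\nu)}^2/N .
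\end{equation}

\paragraph{Coercivity at resolution $1/k$}
Define $\|\varphi\|_*^2=\int\|Z_\omega\varphi\|_{L^2(\nu)}^2\,\pi_0(d\omega)$. Averaging over the signs and over $\tau$ gives
\begin{equation}\label{star}
\|\varphi\|_*^2=\frac1{12\,n\,n_2}\sum_{E\in\mathcal E}\int\int_1^4\bigg|\frac1{|\Sigma(t,E)|}\int_{\Sigma(t,E)}\bg_\varphi(y-x)\,dy\bigg|^2dt\,\nu(x)\,dx .
\end{equation}
Divide $[0,R]$ into $5k$ cells of length $1/k$. Let $\mathcal S$ be the space of functions that are polynomials of degree less than $q$ on each cell.

\begin{lemma}\label{local}
If $\epsilon_0$ is a small enough constant, then $\|\varphi\|_{L^2(J)}^2\lesssim n\|\varphi\|_*^2$ for all $\varphi\in\mathcal S$.
\end{lemma}

\begin{proof}
Let $m_j$ be the supremum of $|\varphi|$ on the $j$-th cell of $J$. On that cell $|\varphi'|\lesssim km_j$. So there is a subinterval of length $3c_1/k$, with $c_1=c_1(q)>0$, on which $\varphi$ has constant sign and $|\varphi|\ge m_j/2$. Take $\epsilon_0\le c_1/(2C_1)$.

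Fix $x\in P$, $E\in\mathcal E$ and $v\in E$. The map $t\mapsto|t\mathbf n(v)-x|$ is $1$-Lipschitz on $[1,4]$, and its range contains $J$. The set of $t$ that it sends to the middle third of the $j$-th subinterval therefore has measure at least $c_1/k$. These sets are disjoint for different $j$. For such $t$, \eqref{focus} places every distance $|y-x|$ with $y\in\Sigma(t,E)$ in the subinterval. Hence the first coordinate of the cap average in \eqref{star} has modulus at least $m_j/4$. We conclude that $n\|\varphi\|_*^2\gtrsim k^{-1}\sum_jm_j^2\ge\|\varphi\|_{L^2(J)}^2$.
\end{proof}

Let $\phi^\circ\in\mathcal S$ equal, on each cell, the Taylor polynomial of $\phi_k$ at the left endpoint. By \eqref{reg}, and then by Jensen's inequality in \eqref{star},
\begin{equation}\label{approx}
\sup_t\E|\phi(t)-\phi^\circ(t)|^2\lesssim k^{-2s},\qquad \E\|\phi-\phi^\circ\|_*^2\lesssim k^{-2s}/n .
\end{equation}

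\paragraph{The initial distribution and the estimator}
Choose $\varphi_1,\dots,\varphi_{n_0}\in\mathcal S$ that are orthonormal for $\|\cdot\|_*$ and span $\mathcal S$ modulo the null space of this seminorm. Then $1\le n_0\le5qk$. The matrix $G_\omega=(\langle Z_\omega\varphi_i,Z_\omega\varphi_j\rangle_{L^2(\nu)})_{i,j}$ has mean equal to the identity under $\pi_0$. Set
\[
\lambda(\omega)=\frac12+\frac{\mathrm{Tr}\,G_\omega}{2n_0},\qquad
\mu_0=\int p_\omega^{\otimes N}\,\lambda(\omega)\,\pi_0(d\omega)\in\cP_{C_2D'} .
\]
Let $\omega_m$ and $\tilde Y_m$ denote the latent variable and the statistic of the $m$-th snapshot. Put
\[
\hat G=\frac1M\sum_m\frac{G_{\omega_m}}{\lambda(\omega_m)},\qquad
\hat y_j=\frac1M\sum_m\frac{\tilde Y_m(Z_{\omega_m}\varphi_j)}{\lambda(\omega_m)} .
\]
Let $\hat\phi=\sum_j(\hat G^{-1}\hat y)_j\varphi_j$ if all eigenvalues of $\hat G$ exceed $1/2$, and $\hat\phi=0$ otherwise.

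\begin{proposition}\label{lens}
For a constant $c>0$,
\[
\E\|\hat\phi-\phi\|_{L^2(J)}^2\lesssim\Big(1+\frac kM\Big)k^{-2s}+\frac{nk}{MN}+ke^{-cM/k}.
\]
\end{proposition}

\begin{proof}
The matrices $G_{\omega_m}/\lambda(\omega_m)$ have mean equal to the identity and norm at most $2n_0$. By Theorem~\ref{chernoff}, the eigenvalue condition fails with probability at most $n_0e^{-M/(16n_0)}$. This event is independent of $\phi$ and accounts for the last term.

Condition on $\phi$. Put $\beta_j=\langle\phi,\varphi_j\rangle_*$ and $\phi^\perp=\phi-\sum_j\beta_j\varphi_j$. Then $\langle\phi^\perp,\varphi_j\rangle_*=0$ and $\|\phi^\perp\|_*\le\|\phi-\phi^\circ\|_*$. The vector $\hat y-\hat G\beta$ is an average of $M$ i.i.d.\ vectors. By \eqref{Yt}, given $\omega$, their $j$-th coordinate has mean $\lambda(\omega)^{-1}\langle Z_\omega\varphi_j,Z_\omega\phi^\perp\rangle_{L^2(\nu)}$. They are therefore centered under $\lambda\,d\pi_0$. Cauchy--Schwarz and \eqref{Yt} give
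\begin{align*}
\E\big[|\hat y-\hat G\beta|^2\,\big|\,\phi\big]
&\le\frac1M\int\frac{\mathrm{Tr}\,G_\omega}{\lambda(\omega)}\Big(\|Z_\omega\phi^\perp\|_{L^2(\nu)}^2+\frac{C(1+\|\phi\|_\infty^2)}N\Big)\pi_0(d\omega)\\
&\le\frac{2n_0}M\Big(\|\phi-\phi^\circ\|_*^2+\frac{C(1+\|\phi\|_\infty^2)}N\Big).
\end{align*}
When the eigenvalue condition holds, $\|\hat\phi-\phi^\circ\|_*\le2|\hat y-\hat G\beta|+\|\phi-\phi^\circ\|_*$. Apply Lemma~\ref{local} to $\hat\phi-\phi^\circ\in\mathcal S$, and use \eqref{approx}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(ii)]
Suppose that $D\le C_2$ or $NI_D(k_*)\le1$. Then \eqref{kstar} gives $\varepsilon(M,N)\lesssim k_*^{-2s}$, and Example~1 suffices.

Otherwise take $k=\lceil k_*\rceil$ and $D'=\min\{D/C_2,\delta^{-(d^2+1)/(2d)}\}$, so that $\mu_0\in\cP_D$. By \eqref{n},
\[
1/n\asymp I_{D'}(1/\delta)=I_{D/C_2}(1/\delta)\asymp I_D(k_*).
\]
Since $k_*^{2s+1}\le2MNI_D(k_*)$, we obtain $nk/(MN)\lesssim k_*^{-2s}$. If $M\ge C_0k_*\log(2k_*)$ with $C_0$ large, the other two terms in Proposition~\ref{lens} are also $O(k_*^{-2s})$. Both examples lie in a ball whose radius depends only on $d$.
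\end{proof}

\section{Conclusion}

We have determined how much the size of a swarm can contribute to learning its interaction kernel, in terms of the largest density it may reach. The limit comes from the smoothing of spherical means. For a single observation time it applies to the GP method and to every other estimator.

Three cases remain open. When $D$ is large and $M<C_0k_*\log(2k_*)$, we do not know whether the lower bound is attained. Our bound for several observation times is shown to be sharp only for bounded $L$. Finally, initial laws that are not conditionally i.i.d., such as lattices, are outside our analysis.

\appendix
\section{Auxiliary lemmas and theorems}

\begin{theorem}[Decay and Stein--Tomas; see \citealp{Stein}, Chapters VIII and IX]\label{ST}
Let $d\ge2$. Then $|\int e^{2\pi ix\cdot\eta}d\eta|\le C_d|x|^{-(d-1)/2}$, and for $G\in L^2(\mathbb S^{d-1})$,
\[
\Big\|\int e^{2\pi ix\cdot\eta}G(\eta)\,d\eta\Big\|_{L^{2(d+1)/(d-1)}(\R^d)}\le C_d\|G\|_{L^2(\mathbb S^{d-1})}.
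\]
\end{theorem}

\begin{lemma}[Assouad; see \citealp{Tsybakov}, Theorem 2.12]\label{assouad}
Let $\mathbb P_\zeta$, $\zeta\in\{0,1\}^n$, be probability measures. Suppose that their Kullback--Leibler divergence is at most $1/2$ whenever the indices differ in one coordinate. Then for every estimator $\hat\zeta$ there is a $\zeta$ under which the expected number of wrong coordinates is at least $n/4$.
\end{lemma}

\begin{theorem}[Matrix Chernoff inequality; \citealp{Tropp}, Section 5]\label{chernoff}
Let $G_1,\dots,G_M$ be independent positive semidefinite $n_0\times n_0$ matrices, each with mean equal to the identity and norm at most $B$. The smallest eigenvalue of their average is at most $1/2$ with probability at most $n_0e^{-M/(8B)}$.
\end{theorem}

\begin{lemma}[Golay--Rudin--Shapiro sequences; \citealp{Golay}]\label{golay}
Let $k$ be a power of two and $\Gamma=\{0,\frac1k,\dots,\frac{k-1}k\}^d$. There are signs $a^e_\gamma$, for $e\in\{0,1\}^d$ and $\gamma\in\Gamma$, such that every function $F$ satisfies
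\[
\sum_e\sum_{\gamma,\gamma'\in\Gamma}a^e_\gamma a^e_{\gamma'}F(\gamma'-\gamma)=(2k)^dF(0).
\]
\end{lemma}

\begin{proof}
Let $P_0=Q_0=1$, $P_{j+1}=P_j+z^{2^j}Q_j$ and $Q_{j+1}=P_j-z^{2^j}Q_j$. By induction, $|P_j|^2+|Q_j|^2=2^{j+1}$ on $|z|=1$. For $k=2^j$, the coefficients of $P_j$ and $Q_j$ are thus two sign sequences of length $k$ whose autocorrelations add to $2k$ at lag zero and to $0$ at all other lags. Take their $2^d$ tensor products.
\end{proof}

\end{document}
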